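\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\wfomc}{\mathsf{WFOMC}}
\newcommand{\FOtwo}{$\text{FO}^2$}
\newcommand{\UFOtwo}{$\text{UFO}^2$}
\newcommand{\Ctwo}{$\text{C}^2$}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}

\title{A Short Proof that Two-Variable Weighted Model Counting\\ Is Tractable with Bounded Treewidth Binary Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Weighted First-Order Model Counting (WFOMC), one adds up the weights of all models of a sentence over a finite domain. K\r{u}la, Kuang, Wang, Wang and Ku\v{z}elka proved that for a fixed \FOtwo{} or \Ctwo{} sentence, this takes time polynomial in the domain size even under cardinality constraints, unary evidence and binary evidence whose Gaifman graph has bounded treewidth. We give a short, self-contained proof of their theorem. A one-line identity replaces all quantifiers, counting quantifiers included, by positive weights on pairs of elements. Dividing by the weights of an evidence-free pair then leaves an ordinary graphical model on the Gaifman graph, which is evaluated by textbook variable elimination. The proof needs neither a dedicated dynamic program nor the known reductions from \Ctwo{} to universally quantified sentences.
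\end{abstract}

\section{Introduction}

Weighted First-Order Model Counting (WFOMC) is the task of finding the total weight of the models of a first-order sentence over a domain of size $n$. It underlies exact inference in Markov logic networks and related statistical relational models. A fragment of logic is \emph{domain-liftable} if the task takes time polynomial in $n$ for each fixed sentence of the fragment. The universally quantified two-variable fragment \UFOtwo{} is domain-liftable \citep{ufo,beame}. So are the full two-variable fragment \FOtwo{} \citep{skolem} and its extension \Ctwo{} by counting quantifiers, even with cardinality constraints \citep{ctwo}.

\emph{Evidence} prescribes the truth values of some ground atoms. Evidence on single elements preserves tractability, whereas evidence on pairs makes the problem $\mathsf{\#P}$-hard in general \citep{conditioning}. One tractable case is binary evidence of bounded Boolean rank \citep{rank}. \citet[Theorem 3.2]{source} found another: \Ctwo{} with cardinality constraints and unary evidence stays domain-liftable if the pairs listed in the binary evidence form a graph of bounded treewidth.

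Their proof has two layers. The first treats \UFOtwo{} by a dynamic program over a nice tree decomposition. It maintains weighted sums of partial models, indexed by the types of the elements in the current bag and the type counts of the elements below it, and it has a separate rule for each of four kinds of nodes. The second layer invokes the Skolemization of \citet{skolem} and the multi-stage elimination of counting quantifiers of \citet{ctwo}. We know of no other proof, and later work describes such evidence as requiring a dedicated algorithm \citep{ordered}.

\subsection{Our Contributions}

We prove the same theorem (Theorem~\ref{thm:main}) with one observation in place of each layer.

The first observation is that the pairs without evidence need not be tracked along the tree decomposition. They all carry the same weight function $r$. If $r$ has no zeros, we divide the weight of \emph{every} pair by $r$. The pairs without evidence disappear, and the product of the divisors depends only on the number of elements of each type.

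The second observation is that the truth value of ``$d\ge m$'' is the constant term of
\[
(1-q^{d})(1-q^{d-1})\cdots(1-q^{d-m+1}).
\]
When $d$ is the number of witnesses of a quantifier, expanding this product puts a power of $q$ on each witness. This removes all quantifiers at once. For $q>0$ it also makes $r$ positive, so the division is allowed.

We use only two results without proof: Lagrange interpolation and the algorithm of \citet{bodlaender} for finding tree decompositions. As in the original proof, the degree of the running time does not depend on the treewidth. For \UFOtwo{} sentences with $p$ possible 1-types, the method takes $O(n^{p+2})$ arithmetic operations, where the bound stated by \citet{source} is $O(n^{2p+1})$.

\begin{remark}
Several ingredients are borrowed. The factorization over 1-types and 2-tables is that of \citet{beame}, and the naming of subformulas is that of \citet{scott}. Interpolation was applied to cardinality constraints by \citet{ctwo}. For a graph without edges, Lemma~\ref{lem:divide} and the grouping by counts in its proof are due to \citet{flach}; see also \citet{bui}. Models that combine uniform long-range with short-range interactions are classical in statistical physics \citep{nagle}. The product above is a standard $q$-shifted factorial, and its case $m=1$, $q=0$ is the cancellation behind the Skolemization of \citet{skolem}. \citet{sun} also treat counting quantifiers directly, by the different method of keeping witness counters in a dynamic program.
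\end{remark}

\section{Preliminaries}

\subsection{Weighted First-Order Model Counting}

The domain is $\Delta=\{1,\dots,n\}$ with $n\ge1$, and $\cP$ is a finite set of predicates. We take them to be unary or binary; Remark~\ref{rem:arity} covers the other arities. A \Ctwo{} sentence is built from atoms in the variables $x,y$ by Boolean connectives and the quantifiers $\forall$, $\exists$, $\exists_{\ge m}$, $\exists_{\le m}$, $\exists_{=m}$. Constants occur only in the evidence. The sentence is in \FOtwo{} if its only quantifiers are $\forall$ and $\exists$, and in \UFOtwo{} if it has the form $\forall x\forall y\,\psi(x,y)$ with $\psi$ quantifier-free.

A \emph{world} assigns a truth value to each ground atom, and $|P|$ denotes its number of true atoms of $P$. A \emph{cardinality constraint} compares $|P|$ with a given number and may be used as an atomic formula. Given $w,\overline w:\cP\to\mathbb R$, the weight $W(L)$ of a truth assignment $L$ has a factor $w(P)$ for each true atom and a factor $\overline w(P)$ for each false atom of $P$. Then $\wfomc(\Psi,\Delta,w,\overline w)$ is the sum of $W(\omega)$ over the worlds $\omega\models\Psi$. Running times count bit operations for rational weights, and arithmetic operations for arbitrary real weights.

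\subsection{1-Types, 2-Tables and Evidence}

A \emph{1-type} is a truth assignment to the atoms $P(x)$ and $P(x,x)$. A \emph{2-table} is a truth assignment to the atoms $P(x,y)$ and $P(y,x)$. A world thus consists of a 1-type for each element $a$ and a 2-table for each pair $a<b$.

\emph{Open-world} evidence lists ground literals that must hold. \emph{Closed-world} evidence lists the true atoms of some predicates $\cP'\subseteq\cP$, whose other atoms must be false. The \emph{unary evidence} $\cU$ concerns atoms on one element, and the \emph{binary evidence} $\cE$ concerns atoms on two distinct elements. Each may be of either form. The \emph{Gaifman graph} $G=(\Delta,E_G)$ joins two elements if they occur together in a literal listed in $\cE$.

We write $U_a$ for the set of 1-types that the evidence permits at $a$, and $D_{ab}$ for the set of 2-tables that it permits at $(a,b)$. All non-adjacent pairs have the same set $D_{ab}=D_0$. It consists of the 2-tables in which every atom of $\cP'$ is false, with $\cP'=\emptyset$ in the open-world case. In particular, $D_0$ is nonempty and is preserved by exchanging $x$ and $y$.

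\subsection{Treewidth and Variable Elimination}

A \emph{tree decomposition} of $G$ is a tree whose nodes $v$ carry \emph{bags} $B_v\subseteq\Delta$, such that each edge of $G$ lies in some bag and the bags containing any given vertex form a nonempty subtree. The graph has \emph{treewidth} at most $k$ if it has a decomposition with bags of size at most $k+1$. It then has at most $kn$ edges. For fixed $k$, such a decomposition with $O(n)$ nodes can be found in linear time \citep{bodlaender}.

The following is ordinary variable elimination \citep[see, e.g.,][]{dechter}. A \emph{coloring} assigns to each $a\in\Delta$ a color $\sigma_a\in\{1,\dots,p\}$.

\begin{lemma}\label{lem:ve}
Fix $p$ and $k$, and let $G$ have treewidth at most $k$. Let each vertex and each edge of $G$ carry a factor, that is, a real function of the colors of its vertices. The sum over all colorings of the product of all factors can be computed with $O(n)$ arithmetic operations.
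\end{lemma}

\begin{proof}
Assign each factor to a node whose bag contains its vertices. Store the product of the factors at node $v$ as a table $f_v$, indexed by the at most $p^{k+1}$ colorings of $B_v$. Let $v$ be a leaf with neighbor $v'$. The vertices of $B_v\setminus B_{v'}$ lie in no other bag, so only $f_v$ depends on their colors. We may therefore sum $f_v$ over these colors, multiply the result into $f_{v'}$, and delete $v$ and these vertices. Repeat until one table is left, and add up its entries.
\end{proof}

\subsection{Interpolation}

For fixed $\ell$, a polynomial in $\ell$ variables with degree at most $N$ in each is determined by its values on $\{1,\dots,N+1\}^\ell$. Lagrange interpolation, applied to one variable at a time, finds its coefficients with $O(N^{\ell+1})$ arithmetic operations, and in polynomial time if the values are rational. Note that only \emph{positive} arguments are needed.

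\section{Approach}

We first show how to evaluate a sum over colorings in which all non-adjacent pairs behave alike. We then express WFOMC through such sums.

\subsection{Dividing Out the Symmetric Part}

Let $u_a$ for $a\in\Delta$ be real functions of one color, and let $r_{ab}$ for $a<b$ be real functions of two colors. Consider the sum over all colorings
\begin{equation}\label{eq:S}
S=\sum_{\sigma}\ \prod_{a}u_a(\sigma_a)\prod_{a<b}r_{ab}(\sigma_a,\sigma_b).
\end{equation}

\begin{lemma}\label{lem:divide}
Fix $p$ and $k$, and let $G$ have treewidth at most $k$. Suppose that $r_{ab}=r$ for all non-adjacent $a<b$, where $r$ is symmetric and has no zeros. Then $S$ can be computed with $O(n^p)$ arithmetic operations.
\end{lemma}

\begin{proof}
If $\sigma$ uses each color $s$ exactly $\zeta_s$ times, then
\[
\prod_{a<b}r(\sigma_a,\sigma_b)=\prod_{s}r(s,s)^{\binom{\zeta_s}{2}}\prod_{s<s'}r(s,s')^{\zeta_s\zeta_{s'}}=:\rho(\bm\zeta).
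\]
Taking this factor out of each summand gives $S=\sum_{\bm\zeta}\rho(\bm\zeta)F_{\bm\zeta}$, where $F_{\bm\zeta}$ is the coefficient of $X_1^{\zeta_1}\cdots X_p^{\zeta_p}$ in
\[
F(X_1,\dots,X_p)=\sum_{\sigma}\ \prod_{a}X_{\sigma_a}u_a(\sigma_a)\prod_{\substack{a<b\\ ab\in E_G}}\frac{r_{ab}(\sigma_a,\sigma_b)}{r(\sigma_a,\sigma_b)}.
\]
Lemma~\ref{lem:ve} evaluates $F$ at any point with $O(n)$ operations. As $F$ is homogeneous of degree $n$, we can set $X_p=1$ and interpolate all its coefficients from $(n+1)^{p-1}$ values. Each of the $O(n^{p-1})$ numbers $\rho(\bm\zeta)$ is found by repeated squaring.
\end{proof}

\subsection{From Sentences to Colorings}\label{sec:reduction}

Let $\Psi$ be a fixed \Ctwo{} sentence, possibly with cardinality constraints.

\paragraph{Weights and Cardinality Constraints}
Both depend on a world only through its vector of cardinalities $\bm c=(|P|)_{P\in\cP}$. Let $\Psi_{\bm c}$ be $\Psi$ with each cardinality constraint replaced by its truth value at $\bm c$. Let $M(\Phi,\bm c)$ be the number of models of $\Phi\land\cU\land\cE$ with cardinalities $\bm c$. Then
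\begin{equation}\label{eq:weights}
\wfomc(\Psi\land\cU\land\cE,\Delta,w,\overline w)
=\sum_{\bm c}M(\Psi_{\bm c},\bm c)\prod_{P\in\cP}w(P)^{c_P}\,\overline w(P)^{n^{\mathrm{arity}(P)}-c_P}.
\end{equation}
There are polynomially many $\bm c$, and $\Psi_{\bm c}$ ranges over a fixed finite set of sentences. So it suffices to compute the numbers $M(\Phi,\bm c)$ for a fixed \Ctwo{} sentence $\Phi$ without cardinality constraints.

\paragraph{Naming the Quantifiers}
Replace $\Phi$ by the equivalent sentence $\exists y\,\Phi$, so that it begins with a quantifier. Express all quantifiers by $\exists_{\ge m}$ and Boolean connectives. Up to exchanging $x$ and $y$, an innermost quantified subformula has the form $\exists_{\ge m}y\,\varphi(x,y)$, where $\varphi$ is quantifier-free and need not mention both variables. Replace it by an atom $A(x)$ with a fresh predicate $A$, and repeat until the whole sentence has been replaced. This produces unary predicates $A_1,\dots,A_h$ with definitions
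\begin{equation}\label{eq:defs}
\forall x:\ A_i(x)\leftrightarrow\exists_{\ge m_i}y\,\varphi_i(x,y)\qquad(i=1,\dots,h),
\end{equation}
where $\varphi_i$ is quantifier-free over $\cP\cup\{A_1,\dots,A_{i-1}\}$. Each world over $\cP$ has exactly one extension satisfying \eqref{eq:defs}. The world is a model of $\Phi$ if and only if $A_h$ holds everywhere in that extension.

Add the atoms $A_h(a)$, $a\in\Delta$, to the unary evidence. Let $\Omega$ be the set of \emph{all} worlds over the extended vocabulary that agree with the evidence. Then $M(\Phi,\bm c)$ counts the members of $\Omega$ that satisfy \eqref{eq:defs} and have cardinalities $\bm c$ on $\cP$.

\paragraph{Removing the Quantifiers}
For integers $m,d\ge0$ and an indeterminate $q$, put
\[
\theta_m(d)=(1-q^{d})(1-q^{d-1})\cdots(1-q^{d-m+1}),\qquad \theta_0(d)=1.
\]
This product has two properties.
\begin{itemize}
\item[(i)] It is a polynomial in $q$ of degree at most $md$, with constant term $1$ if $d\ge m$ and $0$ otherwise. Indeed, if $d\ge m$ then all exponents are positive, and if $d<m$ then one factor is $1-q^0=0$.
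\item[(ii)] It is a linear combination of $1,q^{d},q^{2d},\dots,q^{md}$ with coefficients in $\mathbb Z[q^{-1}]$ that do not depend on $d$. This is seen by multiplying out.
\end{itemize}
For $\omega\in\Omega$ and $a\in\Delta$, let $d_i(a)$ be the number of $b\in\Delta$ with $\omega\models\varphi_i(a,b)$, and let
\[
t_i(a)=\begin{cases}
\theta_{m_i}(d_i(a)) & \text{if }\omega\models A_i(a),\\
1-\theta_{m_i}(d_i(a)) & \text{otherwise.}
\end{cases}
\]
By (i), the value of $t_i(a)$ at $q=0$ is $1$ if the $i$-th definition holds at $a$, and $0$ if it fails. Take a variable $z_P$ for each $P\in\cP$. For a truth assignment $L$, let $\bm z^L$ have one factor $z_P$ for each true atom of each $P\in\cP$. Define
\begin{equation}\label{eq:Z}
Z(\bm z,q)=\sum_{\omega\in\Omega}\bm z^{\omega}\prod_{a}\prod_{i=1}^h t_i(a).
\end{equation}
Then $M(\Phi,\bm c)$ is the coefficient of $q^0\prod_P z_P^{c_P}$ in $Z$. The polynomial $Z$ has a fixed number of variables and degree $O(n^2)$ in each. By interpolation, it suffices to evaluate it at positive integers.

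\paragraph{The Colors}
Fix positive integer values of $q$ and of all $z_P$. Write $\bm d(a)=(d_1(a),\dots,d_h(a))$ and $J=\prod_{i}\{0,\dots,m_i\}$. The 1-type $\tau_a$ of $a$ records which $A_i(a)$ are true. Hence (ii) gives rational numbers $\gamma(\tau,\bm j)$, independent of $\omega$ and $a$, such that
\[
\prod_{i=1}^h t_i(a)=\sum_{\bm j\in J}\gamma(\tau_a,\bm j)\,q^{\bm j\cdot\bm d(a)}.
\]
Substitute this into \eqref{eq:Z} and expand the product over $a$, choosing one $\bm j_a\in J$ for each element. Let $\bm\varphi(a,b)\in\{0,1\}^h$ list the truth values of the $\varphi_i(a,b)$. Since $\bm d(a)=\sum_b\bm\varphi(a,b)$, the resulting exponent of $q$ splits over elements and pairs:
\[
\sum_a\bm j_a\cdot\bm d(a)=\sum_a\bm j_a\cdot\bm\varphi(a,a)+\sum_{a<b}\bigl(\bm j_a\cdot\bm\varphi(a,b)+\bm j_b\cdot\bm\varphi(b,a)\bigr).
\]
Call $(\tau_a,\bm j_a)$ the color of $a$. Once the colors are fixed, the 2-tables range independently over the sets $D_{ab}$, and each affects only the contribution of its own pair. Summing over them brings $Z(\bm z,q)$ into the form \eqref{eq:S}, with
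\begin{align*}
u_a(\tau,\bm j)&=\begin{cases}\bm z^{\tau}\,\gamma(\tau,\bm j)\,q^{\bm j\cdot\bm\varphi(x,x)} & \text{if }\tau\in U_a,\\ 0&\text{otherwise,}\end{cases}\\
r_{ab}\bigl((\tau,\bm j),(\tau',\bm j')\bigr)&=\sum_{\pi\in D_{ab}}\bm z^{\pi}\,q^{\bm j\cdot\bm\varphi(x,y)+\bm j'\cdot\bm\varphi(y,x)}.
\end{align*}
Here $\bm\varphi$ is evaluated under $\tau(x)$ in the first line, and under $\tau(x)$, $\tau'(y)$ and $\pi(x,y)$ in the second.

All non-adjacent pairs share the function $r$ given by the second line with $D_0$ in place of $D_{ab}$. It is symmetric, because exchanging $x$ and $y$ preserves $D_0$. It has no zeros, because each value is a nonempty sum of positive numbers. So Lemma~\ref{lem:divide} computes $Z(\bm z,q)$.

\begin{example}
We have $\theta_2(d)=1-(1+q^{-1})q^d+q^{-1}q^{2d}$. Summing this over all subsets of $\Delta$, with $d$ the size of the subset, gives $2^n-(1+q^{-1})(1+q)^n+q^{-1}(1+q^2)^n$. The constant term is $2^n-1-n$, the number of ways to satisfy $\exists_{\ge2}y\,P(a,y)$ at a given element $a$.
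\end{example}

\begin{remark}\label{rem:arity}
For predicates of other arities, let 1-types and 2-tables cover all atoms whose set of arguments is $\{x\}$ and $\{x,y\}$, respectively. Treat a nullary atom $P$ in $\Psi$ as the constraint $|P|=1$. Then $\Phi$ never inspects a ground atom with no arguments or with three or more distinct ones. Each such atom just multiplies $Z$ by $1+z_P$, or by $1$ if closed-world evidence makes it false. The degree of $Z$ in $z_P$ is at most $n^{\mathrm{arity}(P)}$.
\end{remark}

\subsection{Time Complexity}

The algorithm evaluates $Z$ at polynomially many points by Lemma~\ref{lem:divide}, interpolates, and substitutes the coefficients into \eqref{eq:weights}. The number of colors and the number of variables of $Z$ depend only on $\Psi$. The number of arithmetic operations is therefore polynomial in $n$, and $k$ affects only the constant factor.

All numbers stay short. Each factor passed to Lemma~\ref{lem:ve} takes rational values with $O(\log n)$ bits. Each table entry is a sum of at most $p^n$ products that use each of the $O(n)$ factors at most once. Over a common denominator, it thus has $O(n\log n)$ bits. Each $\rho(\bm\zeta)$ has $O(n^2\log n)$ bits, and interpolation takes polynomial time. The weights $w,\overline w$ enter only in \eqref{eq:weights}, so they may be zero or negative. This proves the theorem of \citet{source}.

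\begin{theorem}\label{thm:main}
Fix an \FOtwo{} or \Ctwo{} sentence $\Psi$, possibly with cardinality constraints, weighting functions $w,\overline w$, and an integer $k$. Given a domain $\Delta$ of size $n$, unary evidence $\cU$, and binary evidence $\cE$ whose Gaifman graph has treewidth at most $k$, one can compute $\wfomc(\Psi\land\cU\land\cE,\Delta,w,\overline w)$ in time polynomial in $n$. The degree of the polynomial does not depend on $k$, and the bounds in the cardinality constraints may be part of the input.
\end{theorem}

\subsection{Implications of the Method}

The proof is now complete. We add that the method also recovers the explicit running time for \UFOtwo{} and the extension to asymmetric weights given by \citet{source}.

\paragraph{Universally Quantified Sentences}
For $\Psi=\forall x\forall y\,\psi(x,y)$, Section~\ref{sec:reduction} can be skipped. Take as colors the \emph{possible} 1-types, those satisfying $\psi(x,x)$. Let $u_a(\tau)$ be $W(\tau)$ if $\tau\in U_a$ and $0$ otherwise. Let $r_{ab}(\tau,\tau')$ be the total weight of the 2-tables in $D_{ab}$ that satisfy $\psi(x,y)\land\psi(y,x)$ under $\tau(x)$ and $\tau'(y)$. Then \eqref{eq:S} is the WFOMC.

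The non-adjacent pairs share a symmetric function $r$, but it may have zeros. Replace each of its zeros by $q$. The sum becomes a polynomial $S(q)$ of degree less than $N=\binom n2+1$, and Lemma~\ref{lem:divide} evaluates it at $q=1,\dots,N$. Its $N$-th finite difference vanishes, so the WFOMC is $S(0)=\sum_{i=1}^{N}(-1)^{i-1}\binom Ni S(i)$. We obtain the following bound.

\begin{theorem}
For fixed $k$ and a fixed \UFOtwo{} sentence with $p\ge1$ possible 1-types, WFOMC with unary evidence and binary evidence of treewidth at most $k$ takes $O(n^{p+2})$ arithmetic operations.
\end{theorem}

\paragraph{Asymmetric Weights}
Let some unary and binary ground atoms, called special, have individual weights. Add to $G$ an edge for each special atom on two distinct elements, and suppose that the resulting graph has bounded treewidth. Theorem~\ref{thm:main} then still holds. In \eqref{eq:Z}, let a special atom of $P$ contribute its own weight, times a new variable $z'_P$ if the atom is true, in place of $z_P$ or $1$. The exponents of $z_P$ and $z'_P$ determine both $|P|$ and the weight of the non-special atoms of $P$, so the WFOMC is recovered as in \eqref{eq:weights}. Only the functions $u_a$ and the functions $r_{ab}$ on edges change, and Lemma~\ref{lem:divide} places no condition on these.

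\section{Conclusion}

The domain-liftability of \FOtwo{} and \Ctwo{} with cardinality constraints, unary evidence and bounded-treewidth binary evidence follows from a product identity for quantifiers and a division. Together with interpolation, they reduce the problem to partition functions of pairwise graphical models on the Gaifman graph itself. Treewidth is used only to evaluate these partition functions, a step that involves no logic.

\end{document}
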